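# The Data-Rate Cost of Freezing the Quantizer During Packet Dropouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many symbols per packet are needed to stabilize an unstable scalar plant in mean square when the receiver is frozen between receptions, so that its quantizer and held input depend on the received symbols but not on their arrival times. Transmission intervals are i.i.d. and bounded away from zero and infinity, dropouts are Bernoulli and acknowledged, and there are no delays or disturbances. Let $\varepsilon$ be the relative distance to the critical dropout probability. With time stamps, the minimal alphabet has order $\varepsilon^{-1/2}$. For frozen receivers, we prove that it has order $\varepsilon^{-1}\ln(1/\varepsilon)$ if the intervals lie on a lattice, and order $\varepsilon^{-3/2}$ if they have a density. Both leading constants are determined. Near criticality, freezing thus doubles the number of bits under periodic transmission and triples it under continuous jitter. For intervals with two values whose ratio is a Liouville number, no growth exponent exists.

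## I. Introduction

A control loop closed over a digital network has to cope with quantization, irregular transmission times and lost packets. Dynamic quantizers address the first issue by rescaling their range as the state evolves [2]. When packets can be lost, one must decide what the quantizer does during a dropout. In the stochastic model of Ren and Xiong [1], it does nothing. The zoom parameter contracts after a successful transmission and is otherwise held, as is the actuator input. This rule needs neither a timer nor knowledge of how many packets were lost. The analysis in [1] assumes that the quantizer does not saturate, and does not consider how many levels it needs. We ask what freezing costs in bits, if the receiver may be designed freely in every other respect.

There are two main lines of related work. In data-rate theorems for ideal and lossy channels [3]–[6], the receiver knows the elapsed time and rescales its quantizer accordingly. The exact scalar threshold for i.i.d. dropouts is given in [4], [5]. The second line treats gains that the receiver does not know. Bounded parametric uncertainty is considered in [7]. For an i.i.d. gain, a converse is proved in [8], and [9] shows that some finite fixed rate suffices if the gain has variance below one and a finite moment of order above four. In our problem the gain between receptions is also unknown to the receiver, but near criticality its variance diverges and its third moment is infinite. Timing has also been studied in connection with clock offsets [10] and event triggering [11]. To our knowledge, the minimal rate of a frozen receiver has not been studied.

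Our first contribution is the asymptotically exact minimal alphabet size for a scalar plant under Assumptions 1 and 2 below, which exclude delays and disturbances. Let $\lambda>0$ be the pole, $h$ the transmission interval and $q$ the dropout probability. Put $q_c=1/\mathbb E e^{2\lambda h}$, $\varepsilon=1-q/q_c$ and $\kappa=q_c\,\mathbb E\{\lambda he^{2\lambda h}\}$.

| Receiver | Law of $\lambda h$ | Minimal alphabet as $\varepsilon\downarrow0$ |
|---|---|---|
| time-stamped | any | $\sim\sqrt{q_c^{-1}-1}\;\varepsilon^{-1/2}$ |
| frozen | lattice with span $d$ | $\sim(\kappa/d)\,\varepsilon^{-1}\ln(1/\varepsilon)$ |
| frozen | nonresonant, e.g. with a density | $\sim3\kappa\sqrt{q_c^{-1}-1}\;\varepsilon^{-3/2}$ |

The first row is the known threshold, adapted to held inputs. The other two are new, and their lower bounds cover nonlinear receivers with unlimited memory. Any amount of continuous jitter changes the exponent for the worse. By contrast, jitter at known times can help intermittent Kalman filtering [12].

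Our second contribution concerns cases outside this table. For lattice intervals, we give an explicit condition under which freezing costs nothing. For intervals with two incommensurable values, we show that the cost depends on how well their ratio is approximated by rationals.

Section II formulates the problem. Section III studies the random gain between receptions. Section IV proves the data-rate theorems. Section V gives an example, and Section VI concludes.

*Notation:* $y_+=\max\{y,0\}$ and $\|Z\|=(\mathbb EZ^2)^{1/2}$. Unless stated otherwise, $o(\cdot)$, $O(\cdot)$ and $\sim$ refer to $\varepsilon\downarrow0$ with $\lambda$ and the law of $h$ fixed. The positive constants $c,C$ may change from line to line.

## II. System Model and Problem Formulation

Consider the plant
$$\dot x(t)=\lambda x(t)+\hat u(t),\qquad\lambda>0.\tag{1}$$

### A. Information Transmission

Let $t_0=0$. At each time $t_k$, $k\ge1$, an encoder sends one of $M$ symbols.

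**Assumption 1.** The intervals $h_k=t_{k+1}-t_k$ are i.i.d. with values in a compact subset of $(0,\infty)$. Each packet is lost with probability $q$, independently of everything else. Otherwise it is delivered and acknowledged without delay.

**Assumption 2.** The initial state is independent of the network and has a bounded density supported in a known interval $[-\mu_0,\mu_0]$.

The symbol sent at $t_k$ may be any measurable function of $x(0)$, $t_1,\dots,t_k$ and the earlier acknowledgments. Let $r_0=0$, let $r_n$ be the time of the $n$th reception, and let $s_n$ be the symbol received then. A receiver is *frozen* if
$$\hat u(t)=f_n(s_1,\dots,s_n),\qquad t\in[r_n,r_{n+1}),\tag{2}$$
for some functions $f_n$. It is *time-stamped* if $f_n$ may also depend on $r_1,\dots,r_n$.

**Remark 1.** Rule (2) freezes the controller together with the quantizer, since a controller that keeps running could serve as a timer. Unlike the rule in [1], it allows zooming out at receptions. Unbounded inputs are indeed necessary when $q>0$. If $|\hat u|\le C$, then a long first burst of losses gives $|x(r_1)|>C/\lambda$ with positive probability, and the state then diverges. □

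### B. Discrete-Time System Model

On $[r_n,r_{n+1})$, let $c_n=-\hat u/\lambda$ be the equilibrium of the held input. Put $z_n=x(r_n)-c_n$ and $A_{n+1}=e^{\lambda(r_{n+1}-r_n)}$. Then
$$x(r_n+t)=c_n+e^{\lambda t}z_n,\qquad z_{n+1}=A_{n+1}z_n-(c_{n+1}-c_n).\tag{3}$$
The gains $A_n$ are i.i.d. copies of a variable $A$, and $A_{n+1}$ is independent of the history up to $r_n$. Any rule that makes $s_n$ a function of $x(0),A_1,\dots,A_n$ can be implemented, by encoding each packet as if it were going to be delivered.

Write $H=\lambda h\in[\underline H,\overline H]$ with $\underline H>0$, and set $a_0=e^{\underline H}-1$ and $\varphi(s)=\mathbb Ee^{sH}$. Then
$$m(s):=\mathbb EA^s=\frac{(1-q)\varphi(s)}{1-q\varphi(s)}$$
if $q\varphi(s)<1$, and $m(s)=\infty$ otherwise. For $q<q_c=1/\varphi(2)$, define
$$\varepsilon=1-\frac q{q_c},\quad m=m(2)=1+\frac{\varphi(2)-1}{\varepsilon},\quad\kappa=\frac{\varphi'(2)}{\varphi(2)},\quad\eta=\frac\varepsilon\kappa,\quad K=\frac{3\sqrt m}{\eta}.$$
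Expanding $\varphi$ at $2$ gives, for fixed $\theta\in[0,1)$,
$$m(2+\theta\eta)\sim m/(1-\theta).\tag{4}$$

Let $X=\ln A$, and let $\tilde{\mathbb P}$ be the probability with density $A^2/m$. Under $\tilde{\mathbb P}$,
$$X=S_N,\qquad\tilde{\mathbb P}\{N=k\}=\varepsilon(1-\varepsilon)^{k-1},\quad k\ge1.\tag{5}$$
Here $S_k$ is a random walk independent of $N$. Its steps have the law of $H$ weighted by $e^{2H}/\varphi(2)$, and their mean is $\kappa$.

### C. Classes of Transmission Intervals

The law of $H$ is *lattice* if $H\in d\mathbb Z$ almost surely for some $d>0$. The largest such $d$ is the *span*. Periodic transmission is lattice with $d=\kappa$.

The law is *nonresonant* if
$$\xi^2\,\mathbb E\{1-\cos\xi H\}\to\infty\quad\text{as }\xi\to\infty.\tag{6}$$
By the Riemann–Lebesgue lemma, (6) holds whenever the law has a nonzero absolutely continuous part. Since $H$ is bounded, (6) is preserved by the weighting in (5).

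### D. Problem Statement

**Definition 1.** An encoder and a receiver are *stabilizing* if $\mathbb Ex(t)^2\le Ce^{-ct}$ for some $c,C>0$ and all $t\ge0$. The least $M$ that admits a stabilizing pair is denoted by $M_{\rm f}$ for frozen receivers and by $M_{\rm t}$ for time-stamped receivers.

The objective is to compare $M_{\rm f}$ with $M_{\rm t}$. The functions $1$ and $e^{\lambda t}$ are linearly independent and $r_{n+1}-r_n$ is bounded below, so (3) gives $\int_{r_n}^{r_{n+1}}x^2dt\ge cz_n^2$. Every stabilizing pair therefore satisfies
$$\sum_n\mathbb Ez_n^2<\infty.\tag{7}$$
Our lower bounds use only (7) and the fact that $\mathbb Ez_0^2>0$.

## III. Approximation and Quantization of the Random Gain

Near criticality, the second moment of $A$ is spread over about $1/\eta$ orders of magnitude. The following quantizer allocates its levels among them by the Panter–Dite cube-root rule and uses subtractive dither; see [13] for both ideas.

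**Procedure**

1. Fix $b>0$ and $\gamma\in(0,1)$. Set $\beta=\eta/3$, $I=\lceil\varepsilon^{-5/4}\rceil$ and $Y=e^{bI}$.
2. Split $[-Y,Y]$ into the segments $[-1,1]$ and $\pm(e^{bi},e^{b(i+1)}]$, $0\le i<I$. Let $\Delta(y)$ equal $\gamma m^{-1/2}$ on the first segment and $\gamma m^{-1/2}e^{bi(1+\beta)}$ on the others.
3. Draw a shared dither $\vartheta$ uniformly from $[0,1]$. If $|y|\le Y$, send the segment of $y$ and the nearest point $\hat y$ of the grid $2\Delta(y)(\mathbb Z+\vartheta)$. Otherwise send an overflow symbol.

**Lemma 1.** *For every $|y|\le Y$, the ratio $(y-\hat y)/\Delta(y)$ is uniform on $[-1,1]$, and $\Delta(y)\le\gamma m^{-1/2}\max\{1,|y|\}^{1+\beta}$. The Procedure uses at most $(1+o(1))\frac{e^b-1}{\gamma b}K$ symbols.*

*Proof.* The first two claims follow from the construction. A segment of length $\ell$ needs at most $\ell/(2\Delta)+2$ symbols. The total is therefore at most
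$$4I+3+\frac{\sqrt m}{\gamma}\Big(1+\frac{e^b-1}{1-e^{-b\beta}}\Big)\sim\frac{e^b-1}{\gamma b}K.\qquad\blacksquare$$

By Rényi's theorem on geometric sums [14], $\eta X$ is asymptotically exponential under $\tilde{\mathbb P}$. We need this approximation at the much finer scale $\sqrt\varepsilon$ in $X$. The proof uses level sets of the characteristic function, in the manner of Halász [15].

**Lemma 2.** *Let (6) hold and fix $B>0$. Uniformly over functions $F:\mathbb R\to[0,B]$ with Lipschitz constant at most $B\varepsilon^{-1/2}$,*
$$\tilde{\mathbb E}F(X)=\int_0^\infty F(x)\eta e^{-\eta x}dx+o(1).$$

*Proof.* Let $\psi$ be the characteristic function of $S_1$, and put $\varrho=1-\operatorname{Re}\psi$. Since $\varrho(\xi)=\frac12\tilde{\mathbb E}|1-e^{i\xi S_1}|^2$, the function $\sqrt\varrho$ is even and subadditive. Moreover, $|\varrho'|\le\overline H$ and $\operatorname{Im}\psi'\ge\kappa-\overline H\varrho$. Hence there are $\xi_0,u_0>0$ such that
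$$\varrho(\xi)\le u_0\ \Longrightarrow\ \operatorname{Im}\psi'\ge\kappa/2\ \text{ on }[\xi-\xi_0,\xi+\xi_0].\tag{8}$$
By (6) and subadditivity, $\varrho$ vanishes only at $0$. Thus $\varrho(\xi)\ge c\xi^{-2}$ for $\xi\ge\xi_0$.

Let $E_u=\{\xi\in[\xi_0,\Xi]:|1-\psi(\xi)|\le u\}$. For $u\le u_0$, take a maximal $\xi_0$-separated subset of $E_u$ and add the point $0$. Differences of these points satisfy $\varrho\le4u$, so the points are at least $cu^{-1/2}$ apart. The subset therefore has at most $C\Xi\sqrt u$ points. By (8), the $\xi_0$-neighbourhood of each point meets $E_u$ in measure at most $4u/\kappa$. Hence $|E_u|\le C\Xi u^{3/2}$, a bound that is trivial for $u>u_0$.

The set $E_u$ is empty for $u<u_*:=\min_{[\xi_0,\Xi]}\varrho$, and (6) gives $\Xi^2u_*\to\infty$. Therefore, as $\Xi\to\infty$,
$$\int_{\xi_0}^{\Xi}\frac{d\xi}{|1-\psi(\xi)|^2}=\int_{u_*}^\infty\frac{2|E_u|}{u^3}du\le\frac{C\Xi}{\sqrt{u_*}}=o(\Xi^2).\tag{9}$$

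By (5), $X$ has characteristic function $\chi=\varepsilon\psi/(1-(1-\varepsilon)\psi)$, which satisfies $|\chi|\le\min\{1,2\varepsilon/|1-\psi|\}$. Fix $\sigma>0$, and let $Z$ be an independent variable with characteristic function $(1-|\xi|)_+$. Then $\eta(X+\sigma\sqrt\varepsilon Z)$ has characteristic function
$$\chi(\eta\omega)\,(1-\sigma\sqrt\varepsilon\,\eta|\omega|)_+,$$
which converges pointwise to $1/(1-i\omega)$. On $|\eta\omega|\le\xi_0$ it is bounded by $\min\{1,4/|\omega|\}$, by (8) with $\xi=0$. On the complement its squared $L^2$ norm is $o(1)$, by (9) with $\Xi=1/(\sigma\sqrt\varepsilon)$.

By Plancherel's theorem, the densities converge in $L^2$ to the standard exponential density. Since all of them are probability densities, they also converge in $L^1$. This proves the claim with $X+\sigma\sqrt\varepsilon Z$ in place of $X$. That replacement changes the expectation by at most $B\,\mathbb E\min\{1,\sigma|Z|\}$, which tends to zero with $\sigma$. ∎

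A receiver may deliberately bias the sign of its error. To account for this, define the asymmetric distance
$$D_{v,\theta}(y)=\frac{(y-v)_+}{\theta}+\frac{(v-y)_+}{1-\theta},\qquad0<\theta<1.$$
It is at least $|y-v|$, and $\{D_{v,\theta}\le r\}$ is an interval of length $r$ for every $\theta$.

**Lemma 3.** *Let (6) hold, fix $\delta\in(0,1/3)$, and let $\varepsilon$ be small enough. For all $\theta,\theta_i\in[\delta,1-\delta]$, all $v_i>0$ and all $0\le k\le(1-\delta)\theta K$,*
$$\mathbb E\min\{A,D_{v_1,\theta_1}(A),\dots,D_{v_k,\theta_k}(A)\}^2\ge\theta^{-2}.\tag{10}$$

*Proof.* Put $\alpha=(1-\delta)\theta$, choose $T$ with $3e^{-T/3}\le\delta$, and set $B=e^{T/3}/(\delta(1-\delta))$. Define $G_i=\sqrt m\,D_{\ln v_i,\theta_i}$ and $F=\min\{B,G_1,\dots,G_k\}$. For $y\ge0$ we have $e^y-1\ge y$ and $1-e^{-y}\ge y/(1+y)$. Consequently,
$$e^{-x}D_{v_i,\theta_i}(e^x)\ge\frac{D_{\ln v_i,\theta_i}(x)}{1+D_{\ln v_i,\theta_i}(x)}.$$
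The left side of (10) is thus at least $(1+B/\sqrt m)^{-2}\,\tilde{\mathbb E}F(X)^2$. The function $F^2$ is bounded by $B^2$ and has Lipschitz constant at most $2B\sqrt m/\delta$, so Lemma 2 applies to it.

On $[0,T/\eta]$, let $\Lambda(x)=\alpha^{-1}e^{\eta x/3}\le B$. Then
$$F^2\ge\Lambda^2-\sum_{i=1}^k(\Lambda^2-G_i^2)_+.$$
Integrate this over $[0,T/\eta]$ against $\eta e^{-\eta x}$. The first term gives $3\alpha^{-2}(1-e^{-T/3})$.

Each summand is supported in an interval of length $B/\sqrt m$, on which $e^{\eta x}$ varies by a factor $1+o(1)$. Also, $\int(r^2-G_i^2)_+dx=2r^3/(3\sqrt m)$ for constant $r$, and $\Lambda^3\eta e^{-\eta x}=\eta\alpha^{-3}$. Each summand therefore contributes at most $(2+o(1))\alpha^{-3}/K$.

Since $k\le\alpha K$, the left side of (10) is at least
$$\alpha^{-2}(1-\delta)-o(1)=\theta^{-2}/(1-\delta)-o(1),$$
uniformly in $\theta$, $k$, $v_i$ and $\theta_i$. ∎

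## IV. Stability and Data-Rate Analysis

All our schemes work in *rounds*, delimited by times $0=R_0<R_1<\cdots$ among the $r_n$. Write $\bar x_j=x(R_j)$. At $R_j$, the receiver has an estimate $\hat x_j$ and a zoom parameter $\mu_j>0$ such that $e_j=\bar x_j-\hat x_j$ satisfies $|e_j|\le\mu_j$. Initially $\hat x_0=0$. Throughout round $j$ the receiver holds $\hat u=-\lambda(1+g)\hat x_j$, where $g\in(0,1]$ is a design parameter.

With $\Pi_j=e^{\lambda(R_{j+1}-R_j)}$, equation (3) becomes
$$\begin{aligned}\bar z_j&:=e_j-g\hat x_j=(1+g)e_j-g\bar x_j,\\ \bar x_{j+1}&=(1+g)\hat x_j+\Pi_j\bar z_j=\bar x_j+(\Pi_j-1)\bar z_j.\end{aligned}\tag{11}$$
The receiver knows the bound $\nu_j:=\mu_j+g|\hat x_j|$ on $|\bar z_j|$, and $\nu_j\le2\mu_j+g|\bar x_j|$. Let $\mathbb E_j$ denote expectation given the history up to $R_j$. Within a round, $P_i$ denotes the product of its first $i$ gains.

**Lemma 4.** *Let $w_j=|\bar x_j|+\mu_j$. Suppose there are constants $p>2$, $C_0$, $\rho\in(0,1)$ and variables $\Gamma_j\ge\Pi_j$, determined by time $R_{j+1}$, such that*
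$$\mathbb E_j\Gamma_j^p\le C_0,\qquad\mu_{j+1}\le\Gamma_jw_j,\qquad\mathbb Ew_j^2\le C_0\rho^j.$$
*Then $\mathbb E\sup_te^{ct}(x(t)^2+\hat u(t)^2)<\infty$ for some $c>0$.*

*Proof.* By (11), $w_{j+1}\le3\Gamma_jw_j$. In round $j$, both $|x|$ and $|\hat u|/\lambda$ are at most $2Z_j$, where $Z_j=\Gamma_jw_j$. Put $Q_j=\Gamma_0\cdots\Gamma_j\ge e^{\lambda R_{j+1}}$, so that $Z_j\le2\mu_03^jQ_j$. For $\alpha\in(0,1)$, Hölder's inequality gives
$$\mathbb E\{Q_j^{\alpha(p-2)}Z_j^2\}\le(\mathbb EZ_j^2)^{1-\alpha}\,(\mathbb E\{Q_j^{p-2}Z_j^2\})^{\alpha}\le C\rho^{(1-\alpha)j}(9C_0)^{\alpha j}.$$
This is summable for small $\alpha$. Take $c=\lambda\alpha(p-2)$. ∎

**Lemma 5.** *Let the $\Pi_j$ be copies of a variable $\Pi$, each independent of the history up to $R_j$. Suppose that in round $j$ the receiver learns $\Pi_j$ and which of $L$ equal cells of $[-\mu_j,\mu_j]$ contains $e_j$. If $\mathbb E\Pi^2<L^2$ and $\mathbb E\Pi^p<\infty$ for some $p>2$, then the plant can be stabilized.*

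*Proof.* Let $\hat e_j$ be the centre of the cell, and set
$$\hat x_{j+1}=(1+g)\hat x_j+\Pi_j(\hat e_j-g\hat x_j),\qquad\mu_{j+1}=\Pi_j\mu_j/L.\tag{12}$$
Then $\|\mu_j\|$ decays geometrically. Choose $g=\min\{1,\mathbb E(\Pi-1)/\mathbb E(\Pi-1)^2\}$. Since $\Pi-1\ge a_0$, we have $\mathbb E(1-g(\Pi-1))^2\le1-a_0g$. By (11),
$$\|\bar x_{j+1}\|\le(1-a_0g/2)\|\bar x_j\|+2\|\Pi\|\,\|\mu_j\|.\tag{13}$$
Lemma 4 now applies with $\Gamma_j=\Pi_j$. ∎

The next necessary condition uses one-step conditioning, as in the uncertainty threshold principle [16]. Let $U(J)=\sum_{k\ge1}\tilde{\mathbb P}\{S_k\in J\}$.

**Lemma 6.** *Suppose that a stabilizing pair with a frozen receiver uses $M$ symbols. For every $b>0$, there is a union $J$ of at most $M$ open intervals of length $2b$ such that*
$$\tilde{\mathbb P}\{X\notin J\}\le\frac1{m(1-e^{-b})^2}.\tag{14}$$
*For fixed $b$, this implies $U(J)\ge(1-o(1))\varepsilon^{-1}\ln(1/\varepsilon)$.*

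*Proof.* Let $D_*=\inf_{|\mathcal C|\le M}\mathbb E\operatorname{dist}(A,\mathcal C)^2$. Given the history up to $r_n$, the increment $c_{n+1}-c_n$ lies in a fixed set of at most $M$ numbers. Hence $\mathbb Ez_{n+1}^2\ge D_*\mathbb Ez_n^2$ by (3), and (7) forces $D_*<1$.

Choose $\mathcal C$ with $\mathbb E\operatorname{dist}(A,\mathcal C)^2<1$, and centre the intervals at the logarithms of its positive elements. If $X\notin J$, then $\operatorname{dist}(A,\mathcal C)\ge(1-e^{-b})A$. This gives (14).

With $n=\lceil U(J)+1/\varepsilon\rceil$, representation (5) gives
$$\tilde{\mathbb P}\{X\notin J\}\ge\varepsilon(1-\varepsilon)^n\sum_{k=1}^n\tilde{\mathbb P}\{S_k\notin J\}\ge(1-\varepsilon)^n.$$
Thus $(1-\varepsilon)^n=O(\varepsilon)$, which proves the last claim. ∎

### A. The General Case

We first record the benchmark, which is the threshold of [4], [5] in the present model.

**Theorem 1.** *Let Assumptions 1–2 hold. If $q<q_c$, then $M_{\rm t}=\lfloor\sqrt m\rfloor+1$. If $q\ge q_c$, then no finite alphabet is stabilizing.*

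*Proof.* Given the network variables, $z_n=A_1\cdots A_nx(0)-v$, where $v$ takes at most $M^n$ values. Since $x(0)$ has a bounded density, its mean squared distance from any $M^n$ points is at least $cM^{-2n}$. Thus $\mathbb Ez_n^2\ge c(m(2)/M^2)^n$, and (7) requires $M^2>m(2)$. For sufficiency, use Lemma 5 with one reception per round and $L=M$. ∎

**Theorem 2.** *Let Assumptions 1–2 hold. Then*
$$(1-o(1))\,\varepsilon^{-1}\ln(1/\varepsilon)\le M_{\rm f}\le(1+o(1))K.$$

*Proof.* For the lower bound, take $b=\underline H/2$ in Lemma 6. The walk visits each interval at most once, so $U(J)\le M$.

For the upper bound, take $g=\varepsilon^2$ and use the Procedure with a fresh dither in each round. At the $i$th reception of round $j$, encode
$$y=P_i\bar z_j/(\nu_jY^{i-1}).$$
The round ends at the first index $\tau$ without overflow. The receiver then sets
$$\hat x_{j+1}=(1+g)\hat x_j+\nu_jY^{\tau-1}\hat y,\qquad\mu_{j+1}=\nu_jY^{\tau-1}\Delta(y).$$
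Neither $\bar x_{j+1}$ nor $\mu_{j+1}$ depends on the dither of round $j$. By Lemma 1, $e_{j+1}/\mu_{j+1}$ is therefore uniform on $[-1,1]$ and independent of $(\bar x_{j+1},\mu_{j+1})$. Since $Y^{\tau-1}\max\{1,|y|\}\le\Pi_j$, we also have
$$\mu_{j+1}\le\nu_j\Pi_j\min\{\Pi_j,Y\}^{\beta}.\tag{15}$$

Put $p=2+2\beta$. An overflow at reception $i$ implies $P_i>Y^i$. By (4) and the bound $Y^{-\eta/6}\le\exp(-c\varepsilon^{-1/4})$,
$$\sum_{i\ge1}\mathbb E\{P_{i+1}^p;\,P_i>Y^i\}\le m(p)\sum_{i\ge1}\big(m(p+\eta/6)\,Y^{-\eta/6}\big)^i=o(1).$$
Hence $\tau<\infty$ almost surely and $\mathbb E_j\{\Pi_j^p;\tau\ge2\}=o(1)$. Use this and (15) on $\{\tau\ge2\}$. On $\{\tau=1\}$, use Lemma 1, $|\bar z_j|\le\nu_j$ and $m(p)\sim3m$. The result is
$$\begin{gathered}\mathbb E_j\mu_{j+1}^2\le3\gamma^2\bar z_j^2+o(1)\nu_j^2,\\ \mathbb E_j\Pi_j=m(1)+o(1),\qquad\mathbb E_j\Pi_j^p=O(1/\varepsilon),\end{gathered}\tag{16}$$
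uniformly in $j$ and in the history.

Let $V_j=\mathbb E\bar x_j^2$ and $W_j=g^{-2}\mathbb E\mu_j^2$. For $j\ge1$, the uniform law of $e_j/\mu_j$ gives
$$\mathbb E\bar z_j^2=g^2\big(V_j+\tfrac13(1+g)^2W_j\big),\qquad\mathbb E\{\bar x_j\bar z_j\}=-gV_j.$$
Moreover, $\mathbb E\nu_j^2\le8g^2(V_j+W_j)$. Substitute these into (16) and into the square of (11). Since $m(1)-1\ge a_0$ and $g/\varepsilon\to0$,
$$\begin{aligned}W_{j+1}&\le\gamma^2W_j+3V_j+o(1)(V_j+W_j),\\ V_{j+1}&\le(1-2a_0g)V_j+o(g)(V_j+W_j).\end{aligned}$$
For small $\varepsilon$, the quantity $V_j+a_0gW_j/3$ therefore decays geometrically. Lemma 4 applies with $\Gamma_j=2Y^\beta\Pi_j$.

By Fubini's theorem, the conclusion of Lemma 4 holds for almost every fixed dither sequence. Fixing one gives a deterministic receiver of the form (2). Finally, let $b\downarrow0$ and $\gamma\uparrow1$ in the symbol count of Lemma 1. ∎

### B. The Lattice Case

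On a lattice, the encoder can report the elapsed time exactly. The difficulty is that more time passes while the report is being sent.

**Theorem 3.** *Let Assumptions 1–2 hold, let $q<q_c$, and let $H$ be lattice with span $d$. Then $M_{\rm f}\le M$ for every integer $M\ge M_{\rm t}$ such that*
$$\inf_{s>2}m(s)e^{-(s-2)d(M-1)}<1.\tag{17}$$
*In particular, $M_{\rm f}=M_{\rm t}$ if (17) holds for $M=M_{\rm t}$. Moreover,*
$$M_{\rm f}\sim\frac\kappa d\,\frac{\ln(1/\varepsilon)}{\varepsilon}.$$

*Proof.* The integers $\Sigma_i=d^{-1}\ln P_i$ are positive and increasing. Consider the following search, begun after $k\ge1$ receptions. At reception $k+i$, $i\ge1$, send overflow if $\Sigma_{k+i}>i(M-1)$. Otherwise send
$$\Sigma_{k+i}-(i-1)(M-1)\in\{1,\dots,M-1\}$$
and stop. At that moment the receiver knows the total gain $P_*$ exactly.

Suppose that $0<p<s$ and $\rho:=m(s)e^{-(s-p)d(M-1)}<1$. Then the search stops almost surely, and
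$$\mathbb EP_*^p\le\sum_{i\ge0}\mathbb E\{P_{k+i+1}^p;\,\Sigma_{k+i}\ge i(M-1)\}\le\frac{m(p)\,m(s)^k}{1-\rho}.\tag{18}$$
By (17), we can fix $s$ so that $\rho<1$ both for $p=2$ and for some $p>2$.

A round has three stages.

1. The first $\ell$ symbols locate $e_j$ among $L=M^\ell$ cells.
2. The next $k\le1+2\log_2\Sigma_\ell$ symbols convey $\Sigma_\ell$ in the binary prefix code of Elias [17].
3. The search conveys the gain accumulated since reception $\ell$, including the $k$ receptions of the second stage.

The receiver thus learns $\Pi_j$, which depends only on the gains in this round. Condition on the first $\ell$ gains and apply (18). For an integer $r\ge2\log_2m(s)$ and both values of $p$,
$$\mathbb E\Pi_j^p\le C\,\mathbb E\{P_\ell^p\Sigma_\ell^r\}\le C\ell^rm(p)^\ell,$$
with $C$ independent of $\ell$. The last step is Minkowski's inequality under the law weighted by $P_\ell^p$. Since $m<M^2$, Lemma 5 applies for large $\ell$.

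For the asymptotic upper bound, fix $\theta\in(0,1)$ and take $s=2+\theta\eta$ and $M=1+\lceil\ln(1/\varepsilon)/(\theta^2\eta d)\rceil$. By (4), the expression in (17) is $O(\varepsilon^{1/\theta-1})=o(1)$. Also $M\ge M_{\rm t}$ for small $\varepsilon$. Now let $\theta\uparrow1$.

For the lower bound, take $b=d/2$ in Lemma 6, so that $J$ contains at most $M$ lattice points. The lattice renewal theorem [18] states that $U(\{id\})\to d/\kappa$ as $i\to\infty$. Since $M\ge M_{\rm t}\to\infty$, it follows that $U(J)\le(d/\kappa+o(1))M$. ∎

Periodic transmission has $\kappa=d$, so it attains the lower bound of Theorem 2.

### C. The Nonresonant Case

The conditioning in Lemma 6 gives the receiver the sign of $z_n$ for free. To obtain the exact constant, we use a potential that charges for it.

**Theorem 4.** *Let Assumptions 1–2 and condition (6) hold. Then*
$$M_{\rm f}\sim K\sim3\kappa\sqrt{\varphi(2)-1}\;\varepsilon^{-3/2}.$$

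*Proof.* By Theorem 2, only the lower bound is needed. Fix $\delta\in(0,1/3)$, take $\varepsilon$ as in Lemma 3, and consider any encoder and frozen receiver with $M\le(1-3\delta)K$. For a word $\mathbf s$ of length $n$, let $[\mathbf s]$ be the event that the first $n$ received symbols form $\mathbf s$. Define
$$\Phi(\mathbf s)=\min_{\theta\in[\delta,1-\delta]}\mathbb E\{D_{0,\theta}(z_n)^2;[\mathbf s]\}.$$
We show that $\sum_{i=1}^M\Phi(\mathbf si)\ge\Phi(\mathbf s)$.

Let $v_i$ be the value of $c_{n+1}-c_n$ for the word $\mathbf si$, and let $\theta_i$ attain $\Phi(\mathbf si)$. By (3),
$$\sum_i\Phi(\mathbf si)\ge\mathbb E\Big\{\min_iD_{v_i,\theta_i}(A_{n+1}z_n)^2;[\mathbf s]\Big\}.\tag{19}$$
Let $M_+$ and $M_-$ be the numbers of positive and negative $v_i$, and set $\theta=\delta+M_+/((1-\delta)K)$. Since $(1-3\delta)/(1-\delta)\le1-2\delta$, we have
$$\theta\in[\delta,1-\delta],\qquad M_+\le(1-\delta)\theta K,\qquad M_-\le(1-\delta)(1-\theta)K.$$

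Condition on the history up to $r_n$. If $z_n>0$, every $v_i\le0$ gives a distance of at least $A_{n+1}z_n$. Apply Lemma 3 to the positive numbers among the $v_i/z_n$. The conditional expectation of the minimum in (19) is then at least $z_n^2/\theta^2$. If $z_n<0$, the identity $D_{v,\theta}(-y)=D_{-v,1-\theta}(y)$ gives the bound $z_n^2/(1-\theta)^2$ in the same way. Thus the right side of (19) is at least $\mathbb E\{D_{0,\theta}(z_n)^2;[\mathbf s]\}\ge\Phi(\mathbf s)$.

Summing over words, and choosing $\theta=1/2$ for the first inequality, gives
$$4\,\mathbb Ez_n^2\ge\sum_{|\mathbf s|=n}\Phi(\mathbf s)\ge\Phi(\emptyset)\ge\mathbb Ez_0^2>0.$$
Hence (7) fails. Since $\delta$ is arbitrary, the proof is complete. ∎

By Theorems 1, 3 and 4, the ratio $\log M_{\rm f}/\log M_{\rm t}$ tends to $2$ for lattice intervals and to $3$ for nonresonant intervals.

### D. The Two-Valued Case

The irrationality exponent of an irrational number $\omega$ is the supremum of those $w$ for which $|\omega-r/n|\le n^{-w}$ has infinitely many rational solutions. It equals $2$ for almost every $\omega$ and, by Roth's theorem, for every algebraic irrational [19]. Liouville numbers are those for which it is infinite.

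**Theorem 5.** *Let Assumptions 1–2 hold, and let $H$ take exactly two values $H_1,H_2$ with $\omega=H_2/H_1$ irrational. Put $\mathcal E(\varepsilon)=\ln M_{\rm f}/\ln(1/\varepsilon)$. Then:*

*(i) $\limsup\mathcal E(\varepsilon)=3/2$;*

*(ii) if $\omega$ has irrationality exponent $2$, then $\mathcal E(\varepsilon)\to3/2$;*

*(iii) if $\omega$ is a Liouville number, then $\liminf\mathcal E(\varepsilon)=1$.*

*Proof.* By Theorem 2, all limit points of $\mathcal E$ lie in $[1,3/2]$. Let $n$ be the largest continued-fraction denominator of $\omega$ not exceeding $\varepsilon^{-1/2}$. We first show that
$$M_{\rm f}\ge cn/\varepsilon.\tag{20}$$

Take $b=2/\sqrt m$ in (14). Then $\tilde{\mathbb P}\{X\in J\}\ge1/2$ for small $\varepsilon$. Write $X=(N-N')H_1+N'H_2$, where, given $N$, the count $N'$ is binomial with a fixed parameter $\pi_0\in(0,1)$. For a large constant $C_1$, the event
$$\mathcal G=\{(C_1\varepsilon)^{-1}\le N\le C_1/\varepsilon,\ \ |N'-\pi_0N|\le C_1\varepsilon^{-1/2}\}$$
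has $\tilde{\mathbb P}$-probability at least $3/4$. Each pair $(N,N')$ in it has probability $O(\varepsilon^{3/2})$ and satisfies $N'=\pi_0X/\kappa+O(\varepsilon^{-1/2})$.

Fix one interval of $J$, and consider the pairs in $\mathcal G$ for which $X$ lies in it. Then $N'$ determines $N$ and lies in a range of length $O(\varepsilon^{-1/2})$. Furthermore, $N'\omega\bmod1$ lies in a fixed arc of length $O(1/n)$. Since $|\omega-r/n|<n^{-2}$ for some $r$ coprime to $n$, only $O(1)$ of any $n$ consecutive multiples of $\omega$ fall in that arc. There are thus $O(\varepsilon^{-1/2}/n)$ such pairs, of total probability $O(\varepsilon/n)$. Hence $1/4\le CM_{\rm f}\varepsilon/n$, which is (20).

Taking $\varepsilon=n^{-2}$ along the denominators proves (i). If the irrationality exponent is $2$, consecutive denominators satisfy $n_{i+1}=n_i^{1+o(1)}$. Then $n=\varepsilon^{-1/2+o(1)}$, which proves (ii).

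For (iii), fix $w\ge2$ and take fractions with $|\omega-r/n|\le n^{-w}$ and $n\to\infty$. Set
$$\varepsilon=n^{-w/5},\qquad d=\max\{H_1/n,H_2/r\},\qquad M=1+\Big\lceil\frac{6\ln(1/\varepsilon)}{\eta d}\Big\rceil.$$
The encoder counts $H_1$ as $nd$ and $H_2$ as $rd$. This enlarges each by a factor in $[1,1+\zeta]$, where $\zeta=O(\varepsilon^5)$.

In each round, two symbols locate $e_j$ among $M^2$ cells. The search of Theorem 3, with $k=2$, then conveys the counted gain $\hat\Pi_j$, which satisfies $\Pi_j\le\hat\Pi_j\le\Pi_j^{1+\zeta}$. Apply (18) to the counted gains with $p=2+\eta/3$ and $s=2+2\eta/3$. Their one-step moments of these orders are at most $m((1+\zeta)s)=O(1/\varepsilon)$, so $\rho=O(\varepsilon)$. Using also $\ln y\le(6/\eta)y^{\eta/6}$, we obtain
$$\mathbb E\hat\Pi_j^p=O(\varepsilon^{-3}),\qquad\|\hat\Pi_j\|=O(\varepsilon^{-3/2}),\qquad\|\hat\Pi_j\ln\hat\Pi_j\|=O(\varepsilon^{-5/2}).$$

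Choose $g$ as in Lemma 5, and update $\hat x_j$ by (12) with $\hat\Pi_j$ in place of $\Pi_j$. Since $\hat\Pi_j-\Pi_j\le\zeta\hat\Pi_j\ln\hat\Pi_j$, a valid zoom parameter is
$$\mu_{j+1}=\hat\Pi_j\mu_j/M^2+\zeta\nu_j\hat\Pi_j\ln\hat\Pi_j.$$
As $M\ge1/\varepsilon$, this and (13) give, for a constant $C_2$,
$$\begin{aligned}\|\mu_{j+1}\|&\le o(1)\|\mu_j\|+O(\varepsilon^{5/2})\,g\|\bar x_j\|,\\ \|\bar x_{j+1}\|&\le(1-a_0g/2)\|\bar x_j\|+C_2\varepsilon^{-3/2}\|\mu_j\|.\end{aligned}$$
For large $n$, the quantity $\|\bar x_j\|+2C_2\varepsilon^{-3/2}\|\mu_j\|$ therefore decays geometrically. Lemma 4 applies with $\Gamma_j=\hat\Pi_j(1+2\ln\hat\Pi_j)$ and any exponent in $(2,p)$. Along this sequence, $M_{\rm f}=O(\varepsilon^{-1-5/w}\ln(1/\varepsilon))$. Letting $w\to\infty$ proves (iii). ∎

**Remark 2.** Theorems 1–5 extend to stabilizable vector plants with measured state, one simple eigenvalue $\lambda>0$, and all other eigenvalues in the open left half-plane. The initial state must be bounded, with its unstable coordinate satisfying Assumption 2. That coordinate obeys (1), and the bound on $\hat u$ in Lemma 4 makes the stable coordinates decay. □

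## V. Numerical Example

Consider periodic transmission with $e^{\lambda h}=2$. Then $q_c=1/4$ and $m=1+3/\varepsilon$.

For $0<q\le1/64$ we have $M_{\rm t}=3$. With $M=3$ and $2^s=1/(2q)$, the expression in (17) equals $64q(1-q)<1$. Hence $M_{\rm f}=3$, and freezing costs nothing.

Near $q_c$, inequality (14) with $b=d/2$ requires $m(1-2^{-1/2})^2(1-\varepsilon)^{M_{\rm f}}\le1$. Condition (17) with $2^{s-2}=1+0.9\varepsilon$ gives an upper bound. The resulting nonasymptotic bounds are as follows.

| $\varepsilon$ | $M_{\rm t}$ | Lower bound on $M_{\rm f}$ | Upper bound on $M_{\rm f}$ |
|---|---|---|---|
| $10^{-2}$ | $18$ | $324$ | $887$ |
| $10^{-4}$ | $174$ | $7.8\times10^4$ | $1.41\times10^5$ |
| $10^{-6}$ | $1733$ | $1.24\times10^7$ | $1.92\times10^7$ |

If a small bounded jitter with a fixed density is added to the period, Theorem 4 gives $M_{\rm f}\sim C\varepsilon^{-3/2}$ instead. The constant $C$ does not vanish with the jitter amplitude. It tends to $3\sqrt3\ln2\approx3.60$.

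## VI. Conclusion

For a scalar plant with acknowledged dropouts and no delays or disturbances, we determined the near-critical alphabet size of a frozen receiver for lattice and nonresonant transmission intervals. Compared with a time-stamped receiver, the number of bits doubles in the first case and triples in the second. For two interval values with a Liouville ratio, it oscillates between these extremes. The classification of the remaining interval laws is open, as are the cases of several unstable modes, random delays and scheduling among several nodes.
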